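\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}

\begin{document}
\title{Exact Neighbor Sampling for Domain Adaptive Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Domain adaptive bagging adjusts for label shift by letting each test point vote for the class of its nearest training neighbor, reweighting the classes, and repeating. Its justification identifies a point with its neighbor, which fails in high dimensions. This article asks whether some notion of neighbor makes the iteration exactly correct, however distant the neighbor is. The answer is yes: take the point across the facet through which a random ray leaves the Voronoi cell of the query. We prove that the selection probabilities of this rule form a positive semidefinite kernel. Consequently, with as few as three reference points and in any dimension, the expected vote is an exact EM step, and its iterates converge to the test proportions. The resulting sampler has a root-$n$ error bound in which dimension enters only through an eigenvalue that is always positive. In fixed dimension with abundant training data, it is as efficient as maximum likelihood with known class densities. No smoothness, moment or calibration condition is needed.
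\end{abstract}

\section{Introduction}
A classifier is often deployed in a population whose class proportions differ from those of its training data, while the features within each class keep their distribution. For this {\em label shift} problem, \citet{liu} proposed domain adaptive bagging. Its engine is an iterative nearest neighbor sampler: the labels of the neighbors of the test points set the class proportions of the next resample. The aim is to avoid density estimation for high-dimensional features. However, the consistency argument for the sampler, their Theorem 3.2, replaces the nearest neighbor of a test point by the test point itself. That step generally requires a sample size exponential in the dimension $p$. With fewer data, some training points can attract a large share of the votes \citep{radovanovic}, and one iteration can delete a class that is almost perfectly separable from the others.

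The literature offers several other corrections. The EM algorithm of \citet{saerens} uses estimated class probabilities. Its analysis by \citet{garg} assumes an invertible confusion matrix, and their error bound has an additive term for miscalibration. Moment matching has dimension-free root-$n$ bounds for a given classifier or feature map \citep{lipton,dussap}, and \citet{chow} constructs a semiparametrically efficient estimator. Uncorrected nearest neighbor averages lack such guarantees. Even for smooth models their bias is typically of order $n^{-2/p}$ or larger \citep{abadie,viel}.

We ask whether the neighbor needs to be close at all. {\em Is there a neighbor rule for which the iterated vote converges to the true proportions at a fixed sample size, in every dimension and for all class distributions?} We show that the {\em ray neighbor}, defined in Section 2, has this property whenever the class distributions are atomless and linearly independent.

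Random rays have been used to find Delaunay edges \citep{mitchell} and to integrate over Voronoi boundaries for classification \citep{polianskii}. Our main contribution is a Gram identity for the selection probabilities, Theorem \ref{thm:gram}. It turns the asymptotic description of a neighbor's label as a posterior draw \citep{cover} into an exact finite-sample statement. For the resulting EM-type method, the miscalibration term is absent and invertibility is a theorem. To our knowledge, it is the first uncorrected neighbor vote shown to estimate class proportions at the root-$n$ rate in every dimension.

\section{Ray Neighbor Sampling}
\subsection{Notation and Preliminaries}
Let $P_1,\dots,P_L$, with $L\ge2$, be the class distributions on $\R^p$. For a probability vector $w$, write $P_w=\sum_\ell w_\ell P_\ell$. We call $w$ positive if all its entries are. We condition on the training labels, so the training data are independent points $X_{\ell i}\sim P_\ell$, $i=1,\dots,n_\ell$. The test data $X_1^{te},\dots,X_m^{te}$ are an independent sample from $P_q$, with $q$ unknown. Put
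$$n=\sum_\ell n_\ell,\qquad n_*=\min_\ell n_\ell,\qquad N=\min(m,n_*).$$
We write $\|\cdot\|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $e_\ell$ for the standard basis vectors of $\R^L$. The following is assumed throughout.

\begin{Assumption}\label{ass}
The measures $P_1,\dots,P_L$ have no atoms and are linearly independent.
\end{Assumption}

Linear independence is necessary to identify a positive $q$. Atoms can be removed by appending an independent uniform coordinate to every observation.

\subsection{Methodology}
For $\theta\in\R^p$ and $y\ne x$, define the score
\begin{equation}\label{eq:score}
\sigma_{x,\theta}(y)=\frac{\langle\theta,y-x\rangle}{\|y-x\|^2}.
\end{equation}
Given a finite set $R$ not containing $x$, draw $\theta\sim N(0,I_p)$. The {\em ray neighbor} of $x$ in $R$ is the point with the largest score. Ties have probability zero, because the inversion $y\mapsto(y-x)/\|y-x\|^2$ is injective. Since
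\begin{equation}\label{eq:ray}
\|x+u\theta-y\|^2-\|u\theta\|^2=\|y-x\|^2\{1-2u\,\sigma_{x,\theta}(y)\},
\end{equation}
the ray neighbor is the first point of $R$ to become closer than $x$ to the moving point $x+u\theta$, $u>0$. If all scores are negative, the ray never leaves the Voronoi cell of $x$. We still select the largest score, and this convention is needed for exactness. The cost is that of a brute-force nearest neighbor search in $R$.

Fix an integer $s$ with $3\le s\le n_*$. To form a {\em reference sample with weights $w$}, draw counts $k\sim\mathrm{Multinomial}(s,w)$ and take $k_\ell$ training points from class $\ell$ without replacement.

\medskip\noindent
{\bf Algorithm 1: Domain adaptive bagging with ray neighbors.}
\begin{enumerate}
\item Independently for $b=1,\dots,B$, set $w^{(0)}=(1/L,\dots,1/L)$ and repeat for $t=0,\dots,T-1$:
\begin{enumerate}
\item For each test point, draw a new reference sample with weights $w^{(t)}$ and a new direction $\theta$, and record the label of its ray neighbor.
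\item Let $w^{(t+1)}$ be the relative frequencies of the $m$ recorded labels.
\end{enumerate}
Call the final vector $\widehat w_b$.
\item Fit a base classifier to a resample with class probabilities $\widehat w_b$, for each $b$. Return the plurality vote $C^{DA}$ and the estimate $\widehat q=B^{-1}\sum_b\widehat w_b$.
\end{enumerate}

Apart from the neighbor rule and the starting value, this differs from the sampler of \citet{liu} in how reference samples are formed. They resample the previous resample, and analyze the result as an independent sample from $P_w$. For each fixed $w$, our reference sample has exactly that unconditional law. Section 4 shows that this second change does not suffice on its own.

\section{Theoretical Results}
\subsection{Geometry of the ray neighbor}
For distinct points $x,y$ of a finite set $A$, let $W_A(x,y)$ be the probability that $y$ is the ray neighbor of $x$ in $A\setminus\{x\}$, and put $W_A(x,x)=0$. The points that outscore $y$ form the random region
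$$\cB_{xy}=\{z:\langle\theta,z-x\rangle>\sigma_{x,\theta}(y)\|z-x\|^2\}.$$
Almost surely, it is the inside or the outside of a sphere through $x$ and $y$.

\begin{Lemma}\label{le:sym}
The regions $\cB_{xy}$ and $\cB_{yx}$ have the same law, and $W_A(x,y)=\pr(\cB_{xy}\cap A=\emptyset)$. Hence $W_A$ is symmetric and doubly stochastic.
\end{Lemma}

Every point therefore receives exactly one vote in expectation. We claim no novelty for this symmetry. A Voronoi facet subtends the same solid angle at its two sites, and these angles are familiar neighbor weights in crystallography \citep{okeeffe}. For $p=2$, the row sums are the vertex condition on the dihedral angles of ideal polyhedra \citep{rivin}.

Symmetry makes $q$ a fixed point of the expected vote, but so would choosing a neighbor uniformly at random. The next identity is what makes $q$ attracting.

\begin{Theorem}\label{thm:gram}
Let $S\subset\R^p$ be finite with $|S|\ge2$. For distinct $x,x'\notin S$,
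\begin{equation}\label{eq:gram}
W_{S\cup\{x,x'\}}(x,x')=\sum_{\{y,z\}\subset S}\pr\big(\cB_{yz}\cap S=\emptyset,\ x\in\cB_{yz},\ x'\in\cB_{yz}\big),
\end{equation}
where the sum is over unordered pairs of distinct points. The right side is a positive semidefinite kernel in $(x,x')$.
\end{Theorem}

\subsection{Consistency of the resampling algorithm}
Take $s$ independent labeled points with class probabilities $w$. Let $h_w(x)\in\R^L$ be the law of the label of the ray neighbor of $x$ among them, averaged over the points and the direction. The confusion matrix and the expected vote are
$$M_{j\ell}(w)=\int h_{w,\ell}\,dP_j,\qquad \Phi(w)=\int h_w\,dP_q=M(w)^\top q.$$
Let $Z,Z'$ be independent draws from $P_w$, put $\cB=\cB_{ZZ'}$, and define
$$G_{j\ell}(w)=c_s\,\E\big[\{1-P_w(\cB)\}^{s-3}P_j(\cB)P_\ell(\cB)\big],\qquad c_s=\frac{s(s-1)(s-2)}2.$$
Let $Q_j$ be the measure with density $c_s\{1-P_w(\cB)\}^{s-3}P_w(\cB)P_j(\cB)$ relative to the law of $(Z,Z',\theta)$. It depends on $w$. Write $Q_v=\sum_jv_jQ_j$.

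\begin{Theorem}\label{thm:exact}
For every $p\ge1$, $s\ge3$ and probability vector $w$:
\begin{enumerate}
\item[(a)] $M(w)=G(w)\,\mathrm{diag}(w)$.
\item[(b)] Each $Q_j$ is a probability measure, and $M_{j\ell}(w)=\int\beta_\ell\,dQ_j$, where $\beta_\ell=w_\ell\,dQ_\ell/dQ_w$.
\item[(c)] $v^\top G(w)v>0$ for every nonzero $v\in\R^L$ whose support lies in that of $w$.
\end{enumerate}
\end{Theorem}

By (b), the neighbor's label is distributed as a posterior draw, under the prior $w$, in the experiment $(Q_1,\dots,Q_L)$. Thus $\Phi_\ell(w)=\int\beta_\ell\,dQ_q$ is a population EM step in a correctly specified mixture.

In particular, if the query has label $Y\sim w$ and its neighbor has label $Y'$, then
$$\pr(Y=j,Y'=\ell)=\int\beta_j\beta_\ell\,dQ_w.$$
This has the form of the limit of \citet{cover}, but holds at every $s\ge3$. For positive $w$ it gives
$$\pr(Y=Y')-\sum_\ell w_\ell^2=\sum_\ell w_\ell^2(e_\ell-w)^\top G(w)(e_\ell-w)>0,$$
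so the ray neighbor always beats guessing from the prior. By comparison, the nearest neighbor can do worse than chance when given one example per class \citep{bleakley}.

For positive $w$, the stochastic matrix $M(w)$ is similar to the positive definite matrix $\mathrm{diag}(w)^{1/2}G(w)\,\mathrm{diag}(w)^{1/2}$. Its eigenvalues thus lie in $(0,1]$. Let $\lambda(w)$ be the smallest.

\begin{Theorem}\label{thm:conv}
Fix any $p\ge1$, $s\ge3$ and probability vector $q$. From every positive starting vector, the iterates of $\Phi$ converge to $q$. For positive $w$,
\begin{equation}\label{eq:contract}
\KL\{q\,\|\,\Phi(w)\}\le\Big\{1-\frac{\lambda(w)}{2\max_\ell(q_\ell/w_\ell)}\Big\}\KL(q\,\|\,w).
\end{equation}
When $L=2$, we have exactly $\Phi(w)-q=\{1-\lambda(w)\}(w-q)$.
\end{Theorem}

This answers the question of Section 1. No limit in the number of reference points is taken.

\subsection{Estimation and prediction error}
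Algorithm 1 reuses the same finite data at every step, which we now take into account. In this subsection $q$ is positive. Put
$$\Omega=\{w:\KL(q\,\|\,w)\le\log L\},\qquad \lambda_*=\min_{w\in\Omega}\lambda(w).$$
The set $\Omega$ is compact, consists of positive vectors and contains $w^{(0)}$. Since $M(w)$ is polynomial in $w$, Theorem \ref{thm:exact} gives $\lambda_*>0$.

\begin{Theorem}\label{thm:rate}
There are constants $C,c>0$, depending only on $L$ and $q$, such that for all $p,m,T,B\ge1$ and $3\le s\le n_*$,
$$\E|\widehat q-q|_1\le C\Big\{\frac{(\log s)^{3/2}}{\lambda_*\sqrt N}+e^{-c\lambda_*T}+Te^{-c\lambda_*^2m}\Big\}.$$
\end{Theorem}

For a fixed model, three reference points and a number of iterations proportional to $\log N$ already give the rate $N^{-1/2}$. Averaging many bags removes the Monte Carlo error and leaves a linear expansion with no bias term.

\begin{Theorem}\label{thm:linear}
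Fix $L$ and $q$, and consider a sequence of problems in which $p$ and the $P_\ell$ may vary. Suppose that $\liminf\lambda_*>0$ and
\begin{equation}\label{eq:regime}
N\to\infty,\qquad s(\log N)^3/N\to0,\qquad T/\log N\to\infty,\qquad T\le N,\qquad B\to\infty.
\end{equation}
Then
$$\widehat q-q=\{M(q)^\top\}^{-1}\Big\{\frac1m\sum_{j=1}^mh_q(X_j^{te})-\sum_{\ell=1}^L\frac{q_\ell}{n_\ell}\sum_{i=1}^{n_\ell}h_q(X_{\ell i})\Big\}+o_P(N^{-1/2}).$$
\end{Theorem}

Letting $s$ grow yields efficiency. Let $f_\ell$ be the density of $P_\ell$ relative to $\sum_jP_j$, and put
$$f_q=\sum_\ell q_\ell f_\ell,\qquad\psi=(f_1,\dots,f_L)^\top/f_q,\qquad\cI=\int\psi\psi^\top dP_q.$$

\begin{Corollary}\label{cor}
Fix $p$, $q$ and $P_1,\dots,P_L$. Suppose that \eqref{eq:regime} holds and $s\to\infty$.
\begin{enumerate}
\item[(a)] If $m/n_\ell\to\tau_\ell\in[0,\infty)$ for each $\ell$, then $\sqrt m(\widehat q-q)$ is asymptotically normal with mean zero and covariance
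$$\cI^{-1}-qq^\top+\sum_\ell\tau_\ell q_\ell^2\,\cI^{-1}\mathrm{cov}_{P_\ell}(\psi)\,\cI^{-1}.$$
\item[(b)] Let the $b$th base classifier be the ray neighbor rule on one reference sample with weights $\widehat w_b$. Then the expected test error of $C^{DA}$ converges to the Bayes risk of the test distribution.
\end{enumerate}
\end{Corollary}

The matrix $\cI^{-1}-qq^\top$ is the Cram\'er--Rao bound for $q$ when the class densities are known. It is attained when $m/n_*\to0$. Part (b) is an analogue, under label shift, of the consistency of bagged nearest neighbors \citep{hallsamworth}.

\section{An Illustrative Example}
In high dimensions, nearest neighbors favor the less dispersed class \citep{hallmarron}. This gives a sharp contrast between the two samplers.

\begin{Proposition}\label{prop}
Let $P_1=N(0,I_p)$ and $P_2=N(0,4I_p)$, and let $q$ be positive.
\begin{enumerate}
\item[(a)] With probability at least $1-2nm\,e^{-p/200}$, every test point is closer to every training point of class 1 than to any of class 2.
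\item[(b)] For the ray neighbor and each fixed $s\ge3$, we have $\inf_{p\ge1}\lambda_*>0$.
\end{enumerate}
\end{Proposition}

On the event in (a), the sampler of \citet{liu}, with any number of neighbors up to $n_1$, loses class 2 at its first step and never recovers it. This happens even if $q_2$ is close to one, and although the Bayes risk is exponentially small in $p$. Using nearest neighbors in Algorithm 1 does not help, since the expected vote for class 2 is then $w_2^s$, whatever $q$ is. With ray neighbors, (b) and Theorem \ref{thm:rate} give error $O(N^{-1/2})$ uniformly over all $p$.

\section{Discussion}
The iterated vote needs two things from a neighbor rule: symmetry, which makes the truth a fixed point, and positive definiteness, which makes it attracting. The ray neighbor has both at every sample size from three upward. Closeness of the neighbor is used only in Corollary \ref{cor}.

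There are limits to these results. The eigenvalue $\lambda_*$ is always positive, but it may be small when a weak signal is hidden among many irrelevant features. Our rates require positive $q$, although Theorem \ref{thm:conv} does not. We claim efficiency only when $m/n_*\to0$, and we have not studied the method numerically.

Natural next steps are to choose $s$ from a leave-one-out estimate of $M(w)$, and to allow anomalies in the test data. Theorem \ref{thm:gram} makes no reference to label shift, so it may also be useful for graph-based tests of homogeneity and independence.

\appendix
\section{Appendix: Main Proofs}
\subsection{Proof of Lemma \ref{le:sym}}
\begin{proof}
Let $\gamma=\sigma_{x,\theta}(y)$ and $\theta'=\theta-2\gamma(y-x)$. This is the reflection of $\theta$ in the hyperplane orthogonal to $y-x$, so $\theta'\sim N(0,I_p)$. The quadratic $\langle\theta,z-x\rangle-\gamma\|z-x\|^2$ vanishes at $z=y$ and has gradient $\theta'$ there. Therefore
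$$\langle\theta,z-x\rangle-\gamma\|z-x\|^2=\langle\theta',z-y\rangle-\gamma\|z-y\|^2\quad\text{for all }z.$$
Setting $z=x$ gives $\sigma_{y,\theta'}(x)=\gamma$. Hence $\cB_{xy}$ built from $\theta$ equals $\cB_{yx}$ built from $\theta'$. Apart from ties, $x$ selects $y$ exactly when no point of $A$ lies in $\cB_{xy}$. This proves symmetry, and the rows of $W_A$ sum to one by definition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gram}}
\begin{proof}
Let $k=|S|$. For finite $A\supset S$, put $F(A)=\sum_{\{y,z\}\subset S}W_A(y,z)$. By Lemma \ref{le:sym} and inclusion--exclusion, the right side of \eqref{eq:gram} equals
\begin{equation}\label{eq:incl}
F(S)-F(S\cup\{x\})-F(S\cup\{x'\})+F(S\cup\{x,x'\}).
\end{equation}
Under $W_A$, the unordered pairs in $A$ have total weight $|A|/2$, and the pairs containing a given point have total weight one. Thus
\begin{gather*}
F(S)=\frac k2,\qquad F(S\cup\{x\})=F(S\cup\{x'\})=\frac{k+1}2-1,\\
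F(S\cup\{x,x'\})=\frac{k+2}2-2+W_{S\cup\{x,x'\}}(x,x').
\end{gather*}
The constants cancel in \eqref{eq:incl}, which proves \eqref{eq:gram}. Its right side is a nonnegative mixture of the rank-one kernels $1_{\cB_{yz}}(x)1_{\cB_{yz}}(x')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
(a) Let $X\sim P_j$ and $X'\sim P_\ell$, and let $S$ consist of $s-1$ draws from $P_w$, all independent. These points are almost surely distinct. By exchangeability of the reference points,
$$M_{j\ell}(w)=s\,w_\ell\,\E\,W_{S\cup\{X,X'\}}(X,X').$$
Apply \eqref{eq:gram}. In each of its $\binom{s-1}2$ terms, the region is independent of $X$, $X'$ and the other $s-3$ points of $S$. Each term therefore has expectation $G_{j\ell}(w)/c_s$, and $s\binom{s-1}2=c_s$.

(b) The mass of $Q_j$ is $\sum_\ell G_{j\ell}w_\ell=\sum_\ell M_{j\ell}=1$. Also $dQ_\ell/dQ_w=P_\ell(\cB)/P_w(\cB)$, so $\int\beta_\ell\,dQ_j=w_\ell G_{j\ell}$.

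(c) Suppose that the support of $v$ lies in that of $w$ and that $v^\top Gv=0$. Put $\mu=\sum_\ell v_\ell P_\ell$, so that $|\mu|\le KP_w$ for some $K$. Fix $z$. Two distinct points have equal scores with probability zero over $\theta$. By Fubini's theorem, for almost every $\theta$ the law $\nu$ of $\sigma_{z,\theta}(Z')$ has no atoms. It follows that $P_w(\cB)$ is uniform on $(0,1)$. Since
$$v^\top Gv=c_s\,\E[\{1-P_w(\cB)\}^{s-3}\mu(\cB)^2],$$
we get $\mu(\cB)=0$ almost surely.

Hence there is a $z$ such that, for almost every $\theta$, the function $F(t)=\mu\{x\ne z:\sigma_{z,\theta}(x)>t\}$ vanishes $\nu$-almost everywhere. For $t<t'$ we have $|F(t)-F(t')|\le K\nu((t,t'])$. So $F$ is continuous, vanishes on the support of $\nu$, and is constant on each interval of its complement. Thus $F\equiv0$.

Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto(x-z)/\|x-z\|^2$. We have shown that the image of $\tilde\mu$ under $\langle\theta,\cdot\rangle$ is zero for almost every $\theta$. Its Fourier transform then vanishes almost everywhere and, being continuous, everywhere. So $\tilde\mu=0$. Inversion is injective and $\mu(\{z\})=0$, so $\mu=0$. Linear independence gives $v=0$.
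\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
We use the classical entropy argument for mixture weights \citep{csiszar}, which tolerates an experiment that changes at each step. Let $w$ be positive. Then $\Phi(w)$ is positive, since $\Phi_\ell(w)\ge w_\ell^s$. Put $\kappa=\max_\ell q_\ell/w_\ell\ge1$ and $r=dQ_q/dQ_w=P_q(\cB)/P_w(\cB)\in[0,\kappa]$. Theorem \ref{thm:exact} gives $\Phi_\ell(w)/w_\ell=\int r\,dQ_\ell$. By Jensen's inequality and the bound $r\log r-r+1\ge(r-1)^2/(2\kappa)$ on $[0,\kappa]$,
\begin{align}
\KL(q\|w)-\KL\{q\|\Phi(w)\}&=\sum_\ell q_\ell\log\int r\,dQ_\ell\ \ge\ \int r\log r\,dQ_w\nonumber\\
&\ge\frac1{2\kappa}\int(r-1)^2dQ_w=\frac{(q-w)^\top G(w)(q-w)}{2\kappa}.\label{eq:decr}
\end{align}
The quadratic form is at least $\lambda(w)\sum_\ell(q_\ell-w_\ell)^2/w_\ell\ge\lambda(w)\KL(q\|w)$. This proves \eqref{eq:contract}.

Along the iterates, the divergence is finite and nonincreasing. The coordinates in the support of $q$ therefore stay bounded away from zero, and $\kappa$ stays bounded. By \eqref{eq:decr}, the quadratic form tends to zero. Since $G$ is polynomial in $w$, every limit point $w^*$ satisfies $(q-w^*)^\top G(w^*)(q-w^*)=0$. The support of $w^*$ contains that of $q$, so Theorem \ref{thm:exact}(c) gives $w^*=q$.

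Finally, $M(w)^\top w=\mathrm{diag}(w)G(w)w=w$, and hence
\begin{equation}\label{eq:linmap}
\Phi(w)-q=\{I-M(w)^\top\}(w-q).
\end{equation}
For $L=2$, the matrix $M(w)^\top$ acts on zero-sum vectors as multiplication by $\lambda(w)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
We first control the effect of reusing the data. Let $a=\min_{w\in\Omega}\min_\ell w_\ell>0$, and let $\pi_w$ be the Multinomial$(s,w)$ mass function. For a labeled set $R$, let $H(x;R)$ be the law, over $\theta$, of the label of the ray neighbor of $x$. Put $\bar H(R)=\int H(x;R)\,P_q(dx)$.

For a count vector $k$, let $\widehat H_k(x)$ be the average of $H(x;R)$ over all training subsets $R$ with class counts $k$. Define
$$\widehat h_w=\sum_k\pi_w(k)\widehat H_k,\qquad U_k=\frac1m\sum_j\widehat H_k(X_j^{te}),\qquad D(w)=\sum_k\pi_w(k)(U_k-\E U_k).$$
Since $\Phi(w)=\sum_k\pi_w(k)\E U_k$, each run of the sampler satisfies
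\begin{equation}\label{eq:chain}
w^{(t+1)}=\Phi(w^{(t)})+D(w^{(t)})+\xi_t.
\end{equation}
Given the data and the past, $\xi_t$ is a centered average of $m$ independent indicator vectors. So $\E|\xi_t|_1^2\le L/m$, and Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\pr(|\xi_t|_1>u)\le2L\exp(-2mu^2/L^2).
\end{equation}

\begin{Lemma}\label{le:conc}
Let $\Delta=\sup_{w\in\Omega}|D(w)|_1$ and $\Gamma^2=\sum_k\pi_q(k)|U_k-\E U_k|_1^2$. Then $\E\Delta\le C(\log s)^{3/2}N^{-1/2}$ and $\E\Gamma^2\le C/N$, where $C$ depends only on $L$ and $q$.
\end{Lemma}

\begin{proof}
Fix $k$ and an integer $r\ge2$, and put $k_*=\max(1,\min_jk_j)$. Let $R$ consist of independent points with class counts $k$, and let $y$ be a specified member. By Lemma \ref{le:sym}, the probability given $R$ that a query from $P_q$ selects $y$ is
$$\alpha(y;R)=\int W_{R\cup\{x\}}(y,x)\,P_q(dx)=\sum_jq_j\,\E_\theta P_j\Big\{x:\sigma_{y,\theta}(x)>\max_{z\in R\setminus\{y\}}\sigma_{y,\theta}(z)\Big\}.$$
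The set $R\setminus\{y\}$ has at least $k_*-1$ points of class $j$. Given $y$ and $\theta$, the $P_j$-mass above is therefore stochastically at most the minimum of $k_*-1$ independent uniform variables, an empty minimum being one. That minimum has $r$th moment $r!(k_*-1)!/(k_*-1+r)!\le(r/k_*)^r$. Hence $\|\alpha(y;R)\|_{L^r}\le r/k_*$.

Let $R'$ arise from $R$ by replacing $y$ with an independent copy $y'$. For a given query and direction, the vote changes only if $y$ is selected in $R$ or $y'$ is selected in $R'$. So, for each coordinate,
\begin{equation}\label{eq:infl}
\|\bar H(R)-\bar H(R')\|_{L^r}\le2r/k_*.
\end{equation}

We use the inequality of \citet{rio}: martingale differences $d_i$ satisfy $\|\sum_id_i\|_{L^r}^2\le(r-1)\sum_i\|d_i\|_{L^r}^2$ for $r\ge2$. Let $\bar U_k=\int\widehat H_k\,dP_q$, which is the average of $\bar H(R)$ over the training subsets. A point of class $\ell$ belongs to a fraction $k_\ell/n_\ell$ of them. By \eqref{eq:infl}, its increment in the Doob martingale of $\bar U_k$ has $L^r$ norm at most $2rk_\ell/(n_\ell k_*)$. Thus, coordinatewise,
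$$\|\bar U_k-\E U_k\|_{L^r}^2\le\frac{4r^3}{k_*^2}\sum_\ell\frac{k_\ell^2}{n_\ell}\le\frac{4r^3s^2}{k_*^2n_*}.$$
The same inequality, applied to the test points, gives $\|U_k-\bar U_k\|_{L^r}^2\le r/m$. Therefore $\zeta_k=(k_*/s)|U_k-\E U_k|_1$ satisfies $\|\zeta_k\|_{L^r}\le Cr^{3/2}N^{-1/2}$.

For $w\in\Omega$, the binomial bound $\sum_k\pi_w(k)/\{(k_j+1)(k_j+2)\}\le(sw_j)^{-2}$ gives
\begin{equation}\label{eq:inv}
\sum_k\pi_w(k)\frac{s^2}{k_*^2}\le\sum_j\sum_k\frac{6s^2\pi_w(k)}{(k_j+1)(k_j+2)}\le\frac{6L}{a^2}.
\end{equation}
Taking $r=2$ now bounds $\E\Gamma^2$. Also $\Delta\le C\max_k\zeta_k$ by \eqref{eq:inv}. There are at most $(s+1)^L$ count vectors, so $\E\max_k\zeta_k\le(s+1)^{L/r}Cr^{3/2}N^{-1/2}$. Take $r=\lceil L\log(s+1)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By convexity it suffices to treat one run. Let $V(w)=\KL(q\|w)^{1/2}$ and $\rho=1-a\lambda_*/4$. By \eqref{eq:contract}, $V\{\Phi(w)\}\le\rho V(w)$ on $\Omega$. Pinsker's inequality gives $|w-q|_1\le\sqrt2V(w)$.

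In a zero-sum direction $v$, the derivative of $V^2$ is $\sum_\ell(w_\ell-q_\ell)v_\ell/w_\ell$. On the convex set where $\min_\ell w_\ell\ge a/2$, its modulus is at most $\sqrt2V(w)|v|_1/a$. So $V$ is $(1/a)$-Lipschitz there with respect to $|\cdot|_1$.

Let $\mathcal E$ be the event that $\Delta$ and all $|\xi_t|_1$, $t<T$, are at most $a^2\lambda_*/16$. Suppose that $\mathcal E$ holds and $w^{(t)}\in\Omega$. Then $\Phi(w^{(t)})\in\Omega$, and by \eqref{eq:chain} all entries of $w^{(t+1)}$ are at least $a/2$. Thus
$$V(w^{(t+1)})\le\rho V(w^{(t)})+\frac{\Delta+|\xi_t|_1}a\le\rho\sqrt{\log L}+\frac{a\lambda_*}8\le\sqrt{\log L}.$$
By induction, on $\mathcal E$ all iterates lie in $\Omega$ and
\begin{equation}\label{eq:stable}
V(w^{(t)})\le\rho^t\sqrt{\log L}+\frac1a\sum_{u<t}\rho^{t-1-u}(\Delta+|\xi_u|_1),\qquad t\le T.
\end{equation}
Markov's inequality and \eqref{eq:hoeff} give $\pr(\mathcal E^c)\le C\E\Delta/\lambda_*+2LTe^{-c\lambda_*^2m}$. Take expectations in \eqref{eq:stable}, use $|w^{(T)}-q|_1\le2$ off $\mathcal E$, and apply Lemma \ref{le:conc}.
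\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
Constants may now depend on a positive lower bound for $\lambda_*$.

{\em Step 1: localization.} By \eqref{eq:regime}, we can choose $\delta_N$ with $s\delta_N^2\to0$ and $N\delta_N^2/(\log N)^3\to\infty$. The event $\mathcal D=\{\Delta\le\delta_N\}$ depends only on the data and has probability tending to one. For one run, the event $\mathcal F=\{\max_{t<T}|\xi_t|_1\le\delta_N\}$ fails with probability $o(1/N)$, by \eqref{eq:hoeff}.

Put $d_t=w^{(t)}-q$ and $t_0=\lceil T/2\rceil$. On $\mathcal D\cap\mathcal F$, for large $N$, \eqref{eq:stable} gives $|d_t|_1\le C\delta_N$ for $t_0\le t\le T$. Hence
\begin{equation}\label{eq:chi}
\chi^2(\pi_{w^{(t)}}\|\pi_q)=\{1+\chi^2(w^{(t)}\|q)\}^s-1\le\epsilon_N^2
\end{equation}
for a deterministic $\epsilon_N\to0$. By Cauchy--Schwarz, $|D(w^{(t)})-D(q)|_1\le\epsilon_N\Gamma$. Each entry of $M(w)$ is a $\pi_w$-average of numbers in $[0,1]$ that do not depend on $w$. So the entries of $M(w^{(t)})-M(q)$ have modulus at most $\epsilon_N$.

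{\em Step 2: linearization.} Use the norm $\|v\|_q^2=\sum_\ell v_\ell^2/q_\ell$. In it, $A=I-M(q)^\top=I-\mathrm{diag}(q)G(q)$ is self-adjoint with spectrum in $[0,1-\lambda_*]$. By \eqref{eq:linmap} and \eqref{eq:chain}, on $\mathcal D\cap\mathcal F$,
$$d_{t+1}=Ad_t+D(q)+\xi_t+r_t,\qquad\|r_t\|_q\le C\epsilon_N(\|d_t\|_q+\Gamma),\qquad t_0\le t<T.$$
Define $\tilde d_{t_0}=0$ and $\tilde d_{t+1}=A\tilde d_t+D(q)+\xi_t$. These vectors are uniformly bounded, and $\E\|\tilde d_t\|_q\le CN^{-1/2}$ because $|D(q)|_1\le\Gamma$. For large $N$, on $\mathcal D\cap\mathcal F$,
$$\|d_{t+1}-\tilde d_{t+1}\|_q\le(1-\lambda_*/2)\|d_t-\tilde d_t\|_q+C\epsilon_N(\|\tilde d_t\|_q+\Gamma).$$
Iterating, and using $\pr(\mathcal F^c)=o(1/N)$, gives $\E(\|d_T-\tilde d_T\|_q1_{\mathcal D})=o(N^{-1/2})$. The same bound holds for the average over the $B$ runs. Now
$$\tilde d_T=(I-A^{T-t_0})\{M(q)^\top\}^{-1}D(q)+\sum_{t=t_0}^{T-1}A^{T-1-t}\xi_t.$$
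The last sum has second moment $O(1/m)$. Given the data, it is centered and independent across runs. Its average over the runs is thus $o_P(N^{-1/2})$, and
$$\widehat q-q=\{M(q)^\top\}^{-1}D(q)+o_P(N^{-1/2}).$$

{\em Step 3: projection.} Let $\mathbb P_m$ be the empirical measure of the test data. Since $\Phi(q)=q$,
\begin{equation}\label{eq:split}
D(q)=\Big(\int h_q\,d\mathbb P_m-q\Big)+\sum_k\pi_q(k)(\bar U_k-\E\bar U_k)+\int(\widehat h_q-h_q)\,d(\mathbb P_m-P_q).
\end{equation}
Both $\widehat H_k(x)$ and $\bar U_k$ are multisample U-statistics. Consider the components of the Hoeffding decomposition that involve $i_\ell$ points of class $\ell$, for each $\ell$. Passing from the kernel to the U-statistic multiplies their total variance by
$$\prod_\ell\binom{k_\ell}{i_\ell}\Big/\binom{n_\ell}{i_\ell}\le(s/n_*)^{\sum_\ell i_\ell}.$$
It follows that
\begin{equation}\label{eq:hhat}
\E\|\widehat h_q(x)-h_q(x)\|^2\le Cs/n_*,
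\end{equation}
so the last term of \eqref{eq:split} has second moment at most $Cs/(mn_*)=o(1/N)$.

By \eqref{eq:infl} with $r=2$, each coordinate of $\bar H(R)$ has variance at most $16s/k_*^2$. The components of $\bar U_k$ of order at least two thus have variance at most $16(s/k_*)^2s/n_*^2$. By \eqref{eq:inv} and Jensen's inequality, their contribution to \eqref{eq:split} has second moment $O(s/n_*^2)=o(1/N)$.

It remains to find the first-order components. Let $g_\ell(y)$ be the expected vote of a query from $P_q$ when the reference set consists of $y$, labeled $\ell$, and $s-1$ independent points with class probabilities $q$. Now $k_\ell\pi_q(k)$ is $sq_\ell$ times the Multinomial$(s-1,q)$ mass at $k-e_\ell$. So the first-order components sum to
$$\sum_\ell\frac{sq_\ell}{n_\ell}\sum_i\Big\{g_\ell(X_{\ell i})-\int g_\ell\,dP_\ell\Big\}.$$
Adjoin $y$ to $s$ independent points with class probabilities $q$, and let each of the $s+1$ points vote among the others. By Lemma \ref{le:sym}, each point receives one vote in expectation. Counting votes by label gives
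$$h_q(y)+s\,g_\ell(y)=e_\ell+sq.$$
The first-order components therefore sum to $q-\sum_\ell(q_\ell/n_\ell)\sum_ih_q(X_{\ell i})$. Substituting in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
We follow the argument of \citet{stone}, with Lemma \ref{le:sym} in place of his covering lemma. Let $w_s\to w$ in $\Omega$ as $s\to\infty$. Let $X_0,\dots,X_s$ be independent draws from $P_{w_s}$, and let $X_J$ be the ray neighbor of $X_0$. By exchangeability and double stochasticity, $X_J\sim P_{w_s}$.

If the neighbor of $X_i$ in direction $\theta$ is farther away than $\epsilon$, all scores are less than $\|\theta\|/\epsilon$. By \eqref{eq:ray}, the segment of length $\epsilon/2$ from $X_i$ in that direction lies in the open Voronoi cell of $X_i$. The fraction of the ball of radius $\epsilon/2$ filled by these segments is the probability of such a direction. The cells are disjoint, so comparing volumes and using exchangeability gives
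$$\pr(\|X_0\|\le K,\ \|X_J-X_0\|>\epsilon)\le\frac{(1+2K/\epsilon)^p}{s+1}.$$
Thus $X_J-X_0\to0$ in probability.

Let $\eta_w=(w_\ell f_\ell/f_w)_{\ell\le L}$. Then $h_{w_s}(X_0)=\E\{\eta_{w_s}(X_J)\mid X_0\}$, and $\eta_{w_s}\to\eta_w$ uniformly. For bounded, uniformly continuous $g$,
$$\E|\eta_w(X_J)-\eta_w(X_0)|_1\le2\sum_\ell\int|\eta_w-g|_1\,dP_\ell+\E|g(X_J)-g(X_0)|_1.$$
Such $g$ are dense in $L^1(\sum_\ell P_\ell)$. Hence $h_{w_s}\to\eta_w$ in $L^1(P_\ell)$, and by boundedness in $L^2(P_\ell)$, for each $\ell$. It follows that $G_{j\ell}(w_s)\to\int(f_jf_\ell/f_w^2)\,dP_w$. The limit matrix is positive definite by Assumption \ref{ass}. Applying this along convergent subsequences of minimizers of $\lambda$ gives $\liminf\lambda_*>0$.

(a) Theorem \ref{thm:linear} applies, with $h_q\to\mathrm{diag}(q)\psi$ in $L^2$ and $M(q)^\top\to\mathrm{diag}(q)\cI$. Its linear term is centered, since $P_q=\sum_\ell q_\ell P_\ell$. We may therefore replace $\{M(q)^\top\}^{-1}h_q$ by $\cI^{-1}\psi$ at a cost of $o_P(N^{-1/2})$. Both $\int\psi\,dP_q$ and $\cI q$ equal the vector of ones, so $\mathrm{cov}_{P_q}(\cI^{-1}\psi)=\cI^{-1}-qq^\top$. The central limit theorem gives the claim.

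(b) Let $\Lambda(x)$ be the vector of vote shares of the $B$ base classifiers. Given the data and the $\widehat w_b$, it has mean $B^{-1}\sum_b\widehat h_{\widehat w_b}(x)$ and total variance at most $1/B$. Next, $|\widehat h_{\widehat w_b}-\widehat h_q|_1\le\sum_k|\pi_{\widehat w_b}(k)-\pi_q(k)|$, whose expectation tends to zero by \eqref{eq:chi}. Together with \eqref{eq:hhat} and $h_q\to\eta_q$, this gives $\E\int|\Lambda-\eta_q|_1\,dP_q\to0$. The integral bounds the excess risk of the plurality vote.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
(a) The squared distance between independent points of classes $j$ and $\ell$ is distributed as $(j^2+\ell^2)\chi_p^2$. Use the standard bound $\pr(|\chi_p^2/p-1|\ge u)\le2e^{-pu^2/8}$, for $0<u<1$, with $u=1/5$. With the stated probability, all $nm$ squared distances lie between $0.8$ and $1.2$ times $(j^2+\ell^2)p$. The claim follows from $1.2\cdot2<0.8\cdot5$ and $1.2\cdot5<0.8\cdot8$.

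(b) We know that $\lambda_*>0$ for each $p$. By compactness, it suffices to show that $G(w_p)$ has a positive definite limit whenever $p\to\infty$ and $w_p\to w\in\Omega$. Condition on the labels $i,j\in\{1,2\}$ of $Z,Z'$. Let $g,g'$ be independent standard normal variables. Jointly in distribution,
$$\frac{\langle\theta,Z\rangle}{\sqrt p}\to ig,\qquad t_p:=\sqrt p\,\sigma_{Z,\theta}(Z')\to t:=\frac{jg'-ig}{i^2+j^2}.$$
An independent point $X\sim P_\ell$ lies in $\cB$ exactly when
$$\frac{\langle\theta,X\rangle}{\sqrt p}>\frac{\langle\theta,Z\rangle}{\sqrt p}+t_p\frac{\|X-Z\|^2}p.$$
Given $(Z,Z',\theta)$, the left side is $N(0,\ell^2\|\theta\|^2/p)$. Also $\|\theta\|^2/p\to1$ and $\|X-Z\|^2/p\to\ell^2+i^2$ in probability. Writing $\Psi$ for the standard normal upper tail and $u=ig+i^2t$, we obtain
$$\big(P_1(\cB),P_2(\cB)\big)\to\big(\Psi(u+t),\ \Psi(u/2+2t)\big)$$
in distribution. The Gaussian pair $(u+t,u/2+2t)$ is nondegenerate, so the limit has a density on $(0,1)^2$. The integrand defining $G$ is a bounded continuous function of $w$ and $(P_1(\cB),P_2(\cB))$, so $G(w_p)$ converges. No nontrivial linear combination of the two limiting coordinates vanishes almost surely. The limit of $G(w_p)$ is therefore positive definite.
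\end{proof}

\end{document}
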